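\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\F}{\mathcal F}
\newcommand{\RR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{On sharp conditions for asymptotic optimality of Merton's myopic strategy in a Gaussian discrete time market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the discretized Merton strategy with all adapted strategies in the model of Rodkina and Dokuchaev. There is one stock with independent Gaussian returns and a nonrandom Sharpe ratio bounded away from zero and infinity. The utility is $x^\alpha$, $0<\alpha<1$, with a linear penalty for negative wealth. For a fixed penalty, we find the critical cap $\kappa_*$ on the one-period volatility of the portfolio. With $N$ trading dates and a fixed cap, the loss of Merton's strategy is of order $N^{-2}$ below $\kappa_*$, of order $(\log N)^{-1/2}$ at $\kappa_*$, and exponentially large in $\sqrt{N/\log N}$ above $\kappa_*$. We give necessary and sufficient conditions for asymptotic optimality in two settings: a fixed penalty with arbitrary caps, and arbitrary penalties with no cap.
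\end{abstract}

\section{Introduction}
This paper asks how much an investor loses by applying, at $N$ equally spaced dates, a portfolio rule that is optimal in continuous time. The criterion is the expected utility of terminal wealth, with $U(x)=x^\alpha$ for $x\ge0$ and $\alpha\in(0,1)$. The continuous time rule is due to Merton \cite{Me}, and it involves only the current market coefficients. The multi-period problem with independent returns was treated by Samuelson \cite{Sa69}, who later studied expansions of optimal portfolios for small risks \cite{Sa70}.

Most results on the passage from discrete to continuous time require nonnegative wealth. Rogers \cite{Ro} examined the cost of trading on a grid. Temme \cite{Te} proved convergence of optimal strategies and values in exponential L\'evy models. When there is a Brownian component, his limit is the problem with the stock proportion confined to $[0,1]$. Kreps and Schachermayer \cite{KS} proved convergence of the values for random walks with bounded steps and concave utilities of asymptotic elasticity less than one. They also showed that the values can diverge when the elasticity equals one. Bayraktar, Dolinsky and Guo \cite{BDG} gave general conditions for convergence, and an example where it fails for a non-concave utility.

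With Gaussian returns, every risky position can lead to negative wealth. Dokuchaev \cite{Do} showed that the discretized Merton strategy fails if $U=-\infty$ on the negative half-line. Rodkina and Dokuchaev \cite{RD}, whose work is the closest to ours, set $U(x)=Lx$ for $x<0$ with a fixed $L>0$. They proved that Merton's strategy is then asymptotically optimal among \emph{nonrandom and uniformly bounded} strategies. Theorem 3.1 of their arXiv version denotes the error by $O(h)$, where $h$ is the time step, and its proof shows that the error tends to zero. Their utility is not concave and their wealth can be negative, so the convergence theorems of \cite{Te,KS,BDG} do not apply.

We keep this model, but we admit adapted strategies whose leverage may grow with $N$ or be unrestricted. We obtain three results.

First, consider leverage up to a critical multiple of $h^{-1/2}$. Strictly below this level, the loss of Merton's strategy is exactly of order $h^2$, and we compute the constant. An explicit myopic correction reduces the loss to $O(h^4)$.

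Second, for fixed $L$ we describe all sequences of leverage caps for which Merton's strategy is asymptotically optimal. Above the critical level the optimal value diverges, however large $L$ is, and we find the asymptotics of its logarithm. Thus the non-concavity of $U$ can be decisive, although Merton's own wealth is positive with probability close to one.

Third, in the absence of a cap we describe all sequences of penalties $L_N$ for which Merton's strategy is asymptotically optimal. Roughly, $\log L_N$ must lie between explicit multiples of $\sqrt{N/\log N}$ and of $N$. The upper end marks the transition to the failure found in \cite{Do}.

\section{Problem setting}
Fix $T>0$, $x_0>0$ and $\alpha\in(0,1)$, and put
\[
h=T/N,\qquad \gamma=1-\alpha,\qquad q=\alpha/\gamma .
\]
The discounted wealth evolves according to
\begin{equation}\label{wealth}
x_{n+1}=x_n\bigl(1+hu_na_n+\sqrt h\,u_nb_n\xi_{n+1}\bigr),\qquad n=0,\dots,N-1,
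\end{equation}
where $u_n$ is the proportion of wealth held in the stock. The following assumptions are in force throughout.

\begin{assumption}
The coefficients $a_n$ and $b_n\ne0$ are nonrandom and may depend on $N$. The numbers $\theta_n=|a_n/b_n|$ lie in an interval $[\underline\theta,\overline\theta]\subset(0,\infty)$ that does not depend on $N$.
\end{assumption}

\begin{assumption}
The variables $\xi_1,\xi_2,\dots$ are independent and standard normal.
\end{assumption}

Let $\F_n=\sigma(\xi_1,\dots,\xi_n)$ and $\mu_n=\sqrt h\,\theta_n$. We write $\xi$ for a generic standard normal variable and $\varphi$ for its density.

\begin{definition}
For $\kappa\in(0,\infty]$, the class $\mathcal U(\kappa)$ consists of all strategies $u$ such that every $u_n$ is $\F_n$-measurable, every $x_n$ is integrable, and
\[
\sqrt h\,|b_nu_n|\le\kappa,\qquad n=0,\dots,N-1 .
\]
\end{definition}
Thus $\kappa$ caps the conditional standard deviation of the one-period portfolio return. Integrability is automatic for $\kappa<\infty$, and $\kappa=\infty$ means that there is no cap.

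Given a cap $\kappa_N$ and a penalty $L_N>0$, let $U(x)=(x^+)^\alpha-L_Nx^-$, where $x^\pm=\max(\pm x,0)$. We study
\begin{equation}\label{problem}
J_N(u)=\E U(x_N),\qquad V_N=\sup_{u\in\mathcal U(\kappa_N)}J_N(u).
\end{equation}

All limits are taken as $N\to\infty$. Estimates are meant for large $N$ and are uniform in the time index. Positive constants $c,C$ do not depend on $N$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $cg\le f\le Cg$.

\section{Merton's strategy and the main results}
Merton's strategy and its corrected version are
\begin{equation}\label{merton}
u_n^*=\frac{a_n}{\gamma b_n^2},\qquad
\tilde u_n=u_n^*\Bigl(1-\frac{h\theta_n^2}{\gamma^2}\Bigr).
\end{equation}
We always assume that $\kappa_N\ge\max_n\mu_n/\gamma$, so that both are admissible for large $N$. Put
\[
\RR_N=V_N-J_N(u^*),\qquad M_N=x_0^\alpha\exp\Bigl(\frac q2\sum_{n=0}^{N-1}\mu_n^2\Bigr).
\]
We call $\RR_N$ the loss, and we call $u^*$ asymptotically optimal if $\RR_N\to0$. The number $M_N\asymp1$ is Merton's continuous time value for the piecewise constant coefficients $a_n,b_n$.

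The \emph{critical cap} $\kappa_*$ is the unique positive solution of
\begin{equation}\label{critical}
\E|1+\kappa_*\xi|^\alpha=1;
\end{equation}
see Lemma \ref{shape}. Define
\[
\beta(\kappa)=\max\{p\in[0,\alpha]:\ \E|1+\kappa\xi|^p\le1\},\qquad \beta(\infty)=0,\qquad
r(\kappa)=\frac{\alpha-\beta(\kappa)}{\gamma}.
\]
Then $r(\kappa)>0$ if and only if $\kappa>\kappa_*$.

An investor with negative wealth can trade so as to reduce the expected debt. The best one-period reduction factor and its cumulative exponent are
\begin{equation}\label{DN}
\rho_n=\min_{v\in\mathbf R}\E\bigl(1+v(\mu_n+\xi)\bigr)^+,\qquad D_N=-\sum_{n=0}^{N-1}\log\rho_n .
\end{equation}
Lemma \ref{weights} shows that
\begin{equation}\label{DNas}
D_N\sim\frac1{\sqrt{\log N}}\sum_{n=0}^{N-1}\mu_n\asymp\sqrt{\frac N{\log N}}.
\end{equation}
Finally, let
\[
\lambda_N=\frac{x_0L_Ne^{-D_N}}{\alpha M_N},\qquad
\Pi_N=h^{3/2}\sum_{n=0}^{N-1}\exp\Bigl(-\frac{\gamma^2}{2\mu_n^2}\Bigr).
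\]
The ratio $\lambda_N$ compares the effective cost $L_Ne^{-D_N}$ of a unit of initial debt with the marginal value $\alpha M_N/x_0$ of wealth. The quantity $\Pi_N$ is the order of the expected terminal debt under $u^*$.

\begin{theorem}[Exact loss]\label{T1}
Let $\log^+L_N=o(N)$, and assume at least one of the conditions
\[
\text{\rm(a)}\quad\limsup\kappa_N<\kappa_*,\qquad\qquad\text{\rm(b)}\quad\liminf\lambda_N>1 .
\]
Then $V_N=M_N+O(h)$, and
\begin{equation}\label{exact}
\RR_N=\frac{\alpha M_N}{2\gamma^5}\Bigl(h\sum_{n=0}^{N-1}\theta_n^6\Bigr)h^2+O(h^3),
\qquad V_N-J_N(\tilde u)=O(h^4).
\end{equation}
\end{theorem}

In \cite{RD}, the penalty is fixed and the admissible strategies belong to $\mathcal U(C\sqrt h)$. Hence case (a) contains the main theorem of that paper and improves its error to $O(h^2)$. Case (b) requires no cap.

\begin{theorem}[Threshold for the cap]\label{T2}
Let $L_N\equiv L>0$. For every sequence of caps,
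\begin{equation}\label{growth}
\log\frac{V_N}{M_N}=r(\kappa_N)D_N+o\bigl(1+r(\kappa_N)D_N\bigr).
\end{equation}
Merton's strategy is asymptotically optimal if and only if
\begin{equation}\label{iff}
(\kappa_N-\kappa_*)^+\sqrt{N/\log N}\to0 .
\end{equation}
If $\kappa_N\equiv\kappa_*$, then $\RR_N\asymp(\log N)^{-1/2}$. If in addition $\theta_n\equiv\theta$, then
\begin{equation}\label{atcrit}
\RR_N\sim\frac{B\,\theta^2T\,M_N}{\gamma A\sqrt{\log N}},
\end{equation}
where $A=\E\bigl[|1+\kappa_*\xi|^\alpha\log|1+\kappa_*\xi|\bigr]>0$ and $B=\E\bigl[\xi\,|1+\kappa_*\xi|^\alpha\bigr]>0$.
\end{theorem}

\begin{theorem}[Thresholds for the penalty]\label{T3}
Let $\kappa_N\equiv\infty$, and let $L_N>0$ be arbitrary. Merton's strategy is asymptotically optimal if and only if
\[
\liminf\lambda_N\ge1\qquad\text{and}\qquad L_N\Pi_N\to0 .
\]
Whenever $L_N\Pi_N\to0$, we have $V_N\sim M_N\Psi(\lambda_N)$, where
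\[
\Psi(\lambda)=\min_{0<s\le\lambda}(\alpha s+\gamma s^{-q})=
\begin{cases}\alpha\lambda+\gamma\lambda^{-q},&\lambda\le1,\\ 1,&\lambda\ge1.\end{cases}
\]
\end{theorem}

We now outline the proofs and the earlier ideas that they use.

Case (a) of Theorem \ref{T1} follows \cite{RD} in replacing $U$ by $|x|^\alpha$. The one-period expectation is expanded as in the discrete It\^o formula of Appleby, Berkolaiko and Rodkina \cite{ABR} and in \cite{Sa70}, here to a higher order.

The lower bounds in Theorems \ref{T2} and \ref{T3} come from two-stage strategies. The investor first gambles for a short time. After a win the investor follows $u^*$, and after a loss the remaining time is spent on reducing the debt. Under a cap, we analyse the gamble by Cram\'er's change of measure, as in the work of Kesten \cite{Ke} and Goldie \cite{Go} on random products. Without a cap, the gamble is a variant of the doubling strategy (see \cite{HK}), and its effect is to concavify the utility (compare \cite{Re}).

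The matching upper bounds use the standard duality inequality (see \cite{KrS}) and a variant of it that retains a fractional moment of the wealth. The linear penalty requires bounded martingale densities. The main step is to construct densities whose supremum is almost the smallest possible and whose negative moments remain under control.

\section*{Appendix: proofs}
\setcounter{equation}{0}\setcounter{lemma}{0}\setcounter{subsection}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

Let $s_n=\operatorname{sign}(a_n/b_n)$, $v_n=s_n\sqrt h\,b_nu_n$ and $Y_{n+1}=\mu_n+s_n\xi_{n+1}$. The $Y_{n+1}$ are independent with laws $\mathcal N(\mu_n,1)$, and the model becomes
\[
x_{n+1}=x_n(1+v_nY_{n+1}),\qquad |v_n|\le\kappa_N .
\]
The strategies \eqref{merton} correspond to $v_n^*=\mu_n/\gamma$ and $\tilde v_n=\mu_n/\gamma-\mu_n^3/\gamma^3$. In one-period calculations we often omit the time index. All the lemmas also apply along subsequences of $N$.

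\subsection{One-period moments}
Let $m(p,v,\mu)=\E|1+v(\mu+\xi)|^p$ and $H_p(x)=\E|x+\xi|^p=\int|s|^p\varphi(s-x)\,ds$. For $p>0$ and $v\ne0$, the function $m$ is smooth and
\begin{equation}\label{mH}
m(p,v,\mu)=|v|^pH_p(1/v+\mu).
\end{equation}

\begin{lemma}\label{shape}
Let $p\in(0,1)$.
\begin{enumerate}
\item[(i)] There is $k(p)>0$ such that $m(p,v,0)<1$ for $0<v<k(p)$ and $m(p,v,0)>1$ for $v>k(p)$. All three first partial derivatives of $m$ are positive at $(p,k(p),0)$. The function $k$ is smooth, and $k'<0$.
\item[(ii)] If $v,\mu\ge0$, then $m(p,v,\mu)\ge m(p,v,0)$ and $m(p,v,\mu)\ge m(p,-v,\mu)$.
\item[(iii)] If $0\le\mu\le1$, then $|m(p,v,\mu)-m(p,v,0)|\le2|v|\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H=H_p$. The function $t^{p/2}H(x/\sqrt t)=\E|x+\sqrt t\,\xi|^p$ solves the heat equation, so
\[
H''+xH'-pH=0 .
\]
Thus $(e^{x^2/2}H')'=pe^{x^2/2}H>0$. Since $H$ is even, $H'>0$ on $(0,\infty)$. With \eqref{mH}, this proves (ii) and the positivity of $\partial_\mu m$.

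Differentiating the equation twice shows that $f=e^{x^2/2}H''$ satisfies $f''-xf'+(1-p)f=0$. Hence $f(x)=\sum_{j\ge0}c_jx^{2j}$, with
\[
c_0=pH(0)>0,\qquad (2j+2)(2j+1)c_{j+1}=(2j-1+p)c_j .
\]
All $c_j$ with $j\ge1$ are negative. So $H''$ has exactly one zero on $(0,\infty)$, where it passes from positive to negative values. By \eqref{mH} and the equation for $H$,
\[
\partial_vm(p,v,0)=v^{p-1}H''(1/v),\qquad v>0 .
\]
This derivative is first negative and then positive. Also $m(p,0,0)=1$, and $m(p,v,0)\to\infty$ as $v\to\infty$. This gives $k(p)$ and the positivity of $\partial_vm$ there.

The function $s\mapsto m(s,k(p),0)$ is strictly convex and equals $1$ at $s=0$ and $s=p$. So $\partial_pm>0$, and the implicit function theorem completes (i).

Finally, with $Y=\mu+\xi$ we have $\partial_\mu m=\E[\xi(|1+vY|^p-1)]$. Since $\bigl||1+t|^p-1\bigr|\le|t|$ and $\E|\xi Y|\le2$, we get (iii).
\end{proof}

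In particular, $\kappa_*=k(\alpha)$, and $A,B$ are the values of $\partial_pm,\partial_\mu m$ at $(\alpha,\kappa_*,0)$. The function $\beta$ equals $\alpha$ for $\kappa\le\kappa_*$, is the inverse of $k$ on $[\kappa_*,k(0+))$, and vanishes for $\kappa\ge k(0+)$. Therefore $r$ is continuous on $(0,\infty]$, and
\begin{equation}\label{rlinear}
r(\kappa)\asymp\min\{1,(\kappa-\kappa_*)^+\}.
\end{equation}

We shall also use the bound
\begin{equation}\label{taylor}
\Bigl||1+t|^p-\sum_{i=0}^j\binom pi t^i\Bigr|\le C_j|t|^{j+1},\qquad t\in\mathbf R,\quad p\in[0,1].
\end{equation}
For $|t|\le1/2$ this is Taylor's formula. For $|t|>1/2$, each term on the left is $O(|t|^{j+1})$.

\begin{lemma}\label{local}
\begin{enumerate}
\item[(i)] Let $p_N\to p\in(0,1)$, let $e_N\ge0$ be bounded, and fix $\kappa\in(0,k(p))$. Then
\[
\max_{|v|\le\kappa}\bigl[m(p_N,v,\mu_n)+e_N\mu_n|v|\bigr]\le1+\frac{(p_N+e_N)^2}{2p_N(1-p_N)}\mu_n^2+O(h^{3/2}).
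\]
\item[(ii)] For fixed $\kappa\in(0,\kappa_*)$, and uniformly in $s\in[0,1]$,
\begin{align}
\max_{|v|\le\kappa}m(\alpha,v,\mu_n)&=m(\alpha,\tilde v_n,\mu_n)+O(h^5),\label{l1}\\
m(\alpha,\tilde v_n,\mu_n)-m(\alpha,v_n^*,\mu_n)&=\frac{\alpha}{2\gamma^5}\mu_n^6+O(h^4),\label{l2}\\
m(\alpha,sv_n^*,\mu_n)&=1+\frac q2(2s-s^2)\mu_n^2+O(h^2).\label{l3}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $m(p_N,v,0)\le1-cv^2$ for $|v|\le\kappa$. This follows from \eqref{taylor} near $v=0$, and from Lemma \ref{shape}(i) and compactness elsewhere. By Lemma \ref{shape}(iii), the function maximized in (i) is at most $1-cv^2+(2+e_N)\mu|v|$. It equals $1$ at $v=0$. So its maximum is attained in $|v|\le K\mu$, for a constant $K$ that we take larger than $1/\gamma$. On this interval,
\[
m(p_N,v,\mu)=1+p_Nv\mu-\tfrac12p_N(1-p_N)v^2+O(\mu^3),
\]
and (i) follows.

For (ii), it is likewise enough to consider $v=t\mu$ with $|t|\le K$. Put $\eps=\mu^2$ and apply \eqref{taylor} with $j=9$. Each $\mu^i\E Y^i$ is a polynomial in $\eps$, so
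\[
m(\alpha,t\mu,\mu)=1+\eps F(t)+O(\eps^5),\qquad F=P_1+\eps P_2+\eps^2P_3+\eps^3P_4 .
\]
Here the $P_i$ are polynomials that depend only on $\alpha$, and
\[
P_1(t)=\alpha t-\frac{\alpha\gamma}2t^2,\qquad
P_2(t)=-\frac{\alpha\gamma}2t^2+\frac{\alpha\gamma(1+\gamma)}2t^3-\frac{\alpha\gamma(1+\gamma)(2+\gamma)}8t^4 .
\]
Taking $t=s/\gamma$ gives \eqref{l3}. We have $P_1'(1/\gamma)=0$ and $P_2'(1/\gamma)=-\alpha/\gamma^2$. For $\tilde t=1/\gamma-\eps/\gamma^3$ it follows that
\[
F'(\tilde t)=O(\eps^2),\qquad F(\tilde t)-F(1/\gamma)=\frac{\alpha\eps^2}{2\gamma^5}+O(\eps^3).
\]
The second relation gives \eqref{l2}. Since $F''\le-\alpha\gamma/2$ on $[-K,K]$, the first gives $\max_{[-K,K]} F-F(\tilde t)=O(\eps^4)$, which proves \eqref{l1}.
\end{proof}

Set $W_N=x_0^\alpha\prod_{n<N}m(\alpha,\tilde v_n,\mu_n)$. By \eqref{l2} and \eqref{l3}, $W_N=M_N+O(h)$.

\subsection{Estimation of the expected debt}

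\begin{lemma}\label{nonrandom}
Let $v_n\in[v_n^*/2,v_n^*]$ be nonrandom, and let $\Gamma_j=\prod_{n=j}^{N-1}(1+v_nY_{n+1})$ for $j<N$. Then
\[
\E\Gamma_j^-\asymp h^{3/2}\sum_{n=j}^{N-1}e^{-1/(2v_n^2)}=O(e^{-cN}),\qquad
\E(\Gamma_j^+)^\alpha=\prod_{n=j}^{N-1}m(\alpha,v_n,\mu_n)+O(e^{-cN}).
\]
In particular, the expected utility of this strategy is
\begin{equation}\label{Jnonrandom}
x_0^\alpha\prod_{n<N}m(\alpha,v_n,\mu_n)-L_Nx_0\E\Gamma_0^-+O(e^{-cN}).
\end{equation}
\end{lemma}

\begin{proof}
Recall that $\E(\xi-t)^+\sim\varphi(t)/t^2$ as $t\to\infty$. Since $v_n\asymp\mu_n\asymp\sqrt h$,
\[
\delta_n:=\E(1+v_nY_{n+1})^-=v_n\E(\xi-1/v_n-\mu_n)^+\asymp h^{3/2}e^{-1/(2v_n^2)} .
\]
By independence,
\[
2\E\Gamma_j^-=\E|\Gamma_j|-\E\Gamma_j=\prod_{n\ge j}(1+v_n\mu_n+2\delta_n)-\prod_{n\ge j}(1+v_n\mu_n)\asymp\sum_{n\ge j}\delta_n,
\]
because $\sum v_n\mu_n=O(1)$ and $\sum\delta_n\to0$. The other claims follow from $(\Gamma_j^+)^\alpha=|\Gamma_j|^\alpha-(\Gamma_j^-)^\alpha$ and $\E(\Gamma_j^-)^\alpha\le(\E\Gamma_j^-)^\alpha$.
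\end{proof}

Put $d_n=\mu_n/\sqrt{\log N}$.

\begin{lemma}\label{weights}
For $\eta\in\{1,1/\log N\}$, there is a unique $z=z_n(\eta)>0$ such that $\eta\,\E[Y_{n+1};Y_{n+1}>z]=\mu_n$. It satisfies
\begin{equation}\label{zas}
z\sim\sqrt{\log N},\qquad \eta\,\PP(Y_{n+1}>z)\sim d_n .
\end{equation}
The minimum in \eqref{DN} is attained at $v=-1/z_n(1)$, and $\rho_n=\PP(Y_{n+1}\le z_n(1))$. Consequently, \eqref{DNas} holds.
\end{lemma}

\begin{proof}
On $[0,\infty)$, the function $\E[Y;Y>z]=\varphi(z-\mu)+\mu\PP(Y>z)$ decreases strictly and continuously from $\E Y^+\ge\varphi(0)$ to $0$. Since $\mu/\eta=N^{-1/2+o(1)}$, the root exists, is unique, and tends to infinity. Mills' ratio gives
\[
\mu/\eta\sim\varphi(z-\mu)\sim z\,\PP(Y>z),
\]
which proves \eqref{zas}. For $z=z_n(1)$ we have $\E[Y;Y\le z]=0$. Hence
\[
\E(1+vY)^+\ge\E[1+vY;Y\le z]=\PP(Y\le z),
\]
with equality at $v=-1/z$.
\end{proof}

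From now on $\eta=1/\log N$, and
\[
\chi_{n+1}=\one\{Y_{n+1}\le z_n(1)\},\qquad g_{n+1}=1-\eta\one\{Y_{n+1}>z_n(\eta)\},\qquad \Lambda_j=\prod_{n=j}^{N-1}\rho_n .
\]
The sequence $\Lambda_j$ increases from $\Lambda_0=e^{-D_N}$ to $\Lambda_N=1$. By Lemma \ref{weights}, $\E[\chi Y]=\E[gY]=0$, $\E\chi_{n+1}=\rho_n$, and
\begin{equation}\label{gmom}
1-\rho_n\sim d_n,\qquad 1-\E g_{n+1}\sim d_n,\qquad \E g_{n+1}^{-q}-1\sim qd_n .
\end{equation}

If $f$ is a bounded function of $Y_{n+1}$ with $\E[fY_{n+1}]=0$, then every admissible strategy satisfies
\begin{equation}\label{mart}
\E[fx_{n+1}\mid\F_n]=x_n\E f .
\end{equation}
Here $x_nv_n$ is integrable, because $x_nv_nY_{n+1}=x_{n+1}-x_n$ is integrable and $Y_{n+1}$ is independent of $\F_n$.

The next lemma describes the second stage of our two-stage strategies.

\begin{lemma}\label{continue}
Let $\liminf\kappa_N>0$. Let $\tau\le j$ be a stopping time, where $j\le2\sqrt N$ is a nonrandom integer. For every admissible strategy,
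\[
V_N\ge(1-C\sqrt h)\,M_N\,\E(x_\tau^+/x_0)^\alpha-L_N\Lambda_j\,\E[x_\tau^-+hx_\tau^+].
\]
\end{lemma}

\begin{proof}
We modify the strategy from time $\tau$ on. If $x_\tau\ge0$, use $v^*$. Since $\sum_{n<j}\mu_n^2=O(\sqrt h)$, Lemma \ref{nonrandom} and \eqref{l3} give
\[
\E[U(x_N)\mid\F_\tau]\ge(1-C\sqrt h)M_N(x_\tau/x_0)^\alpha-L_Ne^{-cN}x_\tau .
\]
Moreover, $e^{-cN}\le he^{-D_N}\le h\Lambda_j$.

If $x_\tau<0$, use $v_n=-1/z_n(1)$ while the wealth is negative, and $v_n=0$ afterwards. This respects the cap, by \eqref{zas}. It gives $\E[x_{n+1}^-\mid\F_n]=\rho_nx_n^-$, so
\[
\E[U(x_N)\mid\F_\tau]\ge-L_N\Lambda_\tau x_\tau^-\ge-L_N\Lambda_jx_\tau^- .\qedhere
\]
\end{proof}

\subsection{Estimation of $V_N$ for a fixed penalty}
In this subsection $L_N\equiv L$, $p_N\in[0,\alpha]$, and $r_N=(\alpha-p_N)/\gamma\in[0,q]$.

\begin{lemma}\label{upcap}
Suppose that $p_N\equiv0$. Alternatively, suppose that $p_N\to p>0$ and that there are $k_N\ge\kappa_N$ with $k_N\to k(p)$ and
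\begin{equation}\label{upcond}
m(p_N,k_N,\mu_n)+2r_N\mu_nk_N\le1\qquad\text{for all }n .
\end{equation}
In both cases, $\log(V_N/M_N)\le(1+o(1))r_ND_N+O(\sqrt h)$.
\end{lemma}

\begin{proof}
For $x\ge0$ and $y>0$ we have $x^\alpha-yx\le x^{p_N}y^{-r_N}$, with $0^0=1$. Indeed, the left side is nonpositive unless $x^\gamma<1/y$, and then $x^{\alpha-p_N}\le y^{-r_N}$. Let $G=g_1\cdots g_N\in(0,1]$. For every real $x$,
\[
U(x)\le(x^+)^\alpha-LGx^++LGx\le|x|^{p_N}(LG)^{-r_N}+LGx .
\]
By \eqref{mart} and \eqref{gmom}, $\E[Gx_N]=x_0e^{-(1+o(1))D_N}$. Successive conditioning yields
\begin{equation}\label{upprod}
V_N\le L^{-r_N}x_0^{p_N}\prod_{n<N}\ \sup_{|v|\le\kappa_N}\E\bigl[|1+vY_{n+1}|^{p_N}g_{n+1}^{-r_N}\bigr]+Lx_0e^{-(1+o(1))D_N}.
\end{equation}

We have $(1-\eta)^{-r_N}-1\le(1+o(1))r_N\eta$. On $\{Y>z_n(\eta)\}$ we also have $|1+vY|^{p_N}\le1+p_N|v|Y$. By Lemma \ref{weights}, the expectation in \eqref{upprod} is therefore at most
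\begin{equation}\label{onestep}
m(p_N,v,\mu_n)+2p_Nr_N\mu_n|v|+(1+o(1))r_Nd_n .
\end{equation}
If $p_N\equiv0$, the first two terms sum to $1$.

Otherwise, fix $\kappa<k(p)$ so close to $k(p)$ that $\partial_vm(p_N,v,\mu_n)>0$ on $[\kappa,k_N]$ for large $N$. For $\kappa\le|v|\le k_N$, the first two terms of \eqref{onestep} sum to at most $1$, by \eqref{upcond} and Lemma \ref{shape}(ii). For $|v|\le\kappa$, Lemma \ref{local}(i) with $e_N=2r_N$ bounds their sum by
\[
1+\frac q2\mu_n^2+O(r_Nh+h^{3/2}).
\]

In both cases $L^{-r_N}x_0^{p_N}=x_0^\alpha e^{O(r_N)}$. So the first term of \eqref{upprod} is at most
\[
M_N\exp\bigl((1+o(1))r_ND_N+O(r_N+\sqrt h)\bigr).
\]
The second term is $o(h)$, and $D_N\to\infty$. This proves the lemma.
\end{proof}

\begin{lemma}\label{lowcap}
Suppose that $p_N\to p>0$ and that there are $k_N\le\kappa_N$ with $k_N\to k(p)$ and $m(p_N,k_N,\mu_n)\ge1$ for all $n$. Then
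\[
\log(V_N/M_N)\ge(1-o(1))r_ND_N-O(N^{-1/4}).
\]
\end{lemma}

\begin{proof}
By the intermediate value theorem, there are $w_n\in[k(p)/2,k_N]$ with $m(p_N,w_n,\mu_n)=1$. By Lemma \ref{shape}(i), $w_n\to k(p)$ uniformly in $n$. Use the strategy $v_n=w_n$, and write
\[
R_{n+1}=1+w_nY_{n+1},\qquad X_n=x_n/x_0=R_1\cdots R_n .
\]
Then $|X_n|^{p_N}$ is a martingale with mean one. Define $d\QQ=|X_N|^{p_N}d\PP$. Under $\QQ$ the $R_n$ are independent, and
\[
\E_\QQ\log|R_n|\ge c,\qquad \E_\QQ\log^2|R_n|\le C,\qquad \QQ(R_n<0)\ge c .
\]
These bounds follow by continuity in $(p_N,w_n,\mu_n)$. For the first one, note that the mean converges to $\partial_pm(p,k(p),0)>0$.

Fix $\delta\in(0,1)$. Put $\ell=(1-\delta)D_N/\gamma$, $j_1=\lceil\sqrt N\rceil$, $j_2=\lceil\log^2N\rceil$, and
\[
\sigma=j_1\wedge\inf\{n:|X_n|\ge e^\ell\},\qquad
\tau=(\sigma+j_2)\wedge\inf\{n\ge\sigma:X_n>0\}.
\]

We first estimate the gain. Since $\ell=o(j_1)$, Chebyshev's inequality gives
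\[
\QQ(|X_\sigma|<e^\ell)\le\QQ(\log|X_{j_1}|<\ell)=O(N^{-1/2}).
\]
The event $\{X_\tau<0\}$ requires $R_{\sigma+1},\dots,R_{\sigma+j_2}>0$, so its $\QQ$-probability is at most $(1-c)^{j_2}$. By Markov's inequality,
\[
\QQ\Bigl(\sum_{i=1}^{j_2}\bigl|\log|R_{\sigma+i}|\bigr|>N^{1/3}\Bigr)\le Cj_2N^{-1/3}.
\]
Outside these three events, $X_\tau\ge\exp(\ell-N^{1/3})$ almost surely. Therefore
\begin{equation}\label{gain}
\E(X_\tau^+)^\alpha=\E_\QQ\bigl[X_\tau^{\alpha-p_N};X_\tau>0\bigr]\ge(1-CN^{-1/4})\,e^{(\alpha-p_N)(\ell-N^{1/3})}.
\end{equation}

Next we estimate the debt. On $\{\sigma>n\}$ we have $|X_n|\le e^{(1-p_N)\ell}|X_n|^{p_N}$. Hence
\[
\E|X_\sigma|\le\sum_{n<j_1}\E[|X_n|;\sigma>n]\,\E|R_{n+1}|\le Cj_1e^{(1-p_N)\ell}.
\]
Also $|X_\tau|\le|X_\sigma|\prod_{i=1}^{j_2}(1+|R_{\sigma+i}|)$, so $\E|X_\tau|\le C^{j_2}\E|X_\sigma|$. Now $\Lambda_{j_1+j_2}=e^{-(1+o(1))D_N}$ and $1-p_N=\gamma+(\alpha-p_N)$. It follows that
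\[
L\Lambda_{j_1+j_2}\E|x_\tau|\le\exp\bigl((\alpha-p_N)\ell-\delta D_N+o(D_N)\bigr).
\]
Since $N^{1/3}=o(D_N)$, this is at most $e^{-\delta D_N/2}$ times the right side of \eqref{gain}. Lemma \ref{continue} now gives, for large $N$,
\[
\log(V_N/M_N)\ge(1-2\delta)r_ND_N-CN^{-1/4},
\]
with $C$ independent of $\delta$. As $\delta$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Estimation of $V_N$ for an arbitrary penalty}

\begin{lemma}\label{upfree}
For arbitrary caps and penalties, every $\eps>0$, and all large $N$,
\[
V_N\le(W_N+Ch^4)\,\Psi(e^{-3\eps}\lambda_N).
\]
\end{lemma}

\begin{proof}
We construct a random variable $Z>0$ such that, for all admissible strategies,
\begin{equation}\label{Z}
\E[Zx_N]=x_0,\qquad Z\le e^{2\eps+D_N},\qquad x_0^\alpha(\E Z^{-q})^\gamma\le\overline W:=W_N+Ch^4 .
\end{equation}

\emph{Step 1: one-period densities.} Let $\overline Y$ be the projection of $Y$ onto $[-N^{1/4},N^{1/4}]$. For $0\le w\le2\mu/\gamma$, put $R=1+w\overline Y=1+O(N^{-1/4})$. The continuous function
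\[
w\mapsto\E[YR^{-\gamma}]=\mu-\gamma w\,\E[Y\overline Y]+O(w^2)
\]
is positive at $w=0$ and negative at $w=2\mu/\gamma$. Choose a root $w$, and let $\zeta=R^{-\gamma}/\E R^{-\gamma}$. Then $\E\zeta=1$, $\E[\zeta Y]=0$, and $\zeta=1+O(N^{-1/4})$ uniformly.

We have $\PP(Y\ne\overline Y)\le e^{-c\sqrt N}$. Hence both $\E R^\alpha$ and $\E R^{-\gamma}=\E[(1+wY)R^{-\gamma}]$ equal $m(\alpha,w,\mu)+O(e^{-c\sqrt N})$. So does
\[
(\E\zeta^{-q})^\gamma=(\E R^\alpha)^\gamma(\E R^{-\gamma})^\alpha .
\]
Write $\zeta_{n+1}$ for the variable constructed from $Y_{n+1}$. By \eqref{l1},
\begin{equation}\label{zetaprod}
x_0^\alpha\bigl(\E(\zeta_1\cdots\zeta_N)^{-q}\bigr)^\gamma\le W_N+O(h^4).
\end{equation}

\emph{Step 2: a barrier.} We can write $\log\zeta=f(Y)$, where $f$ is $C\sqrt h$-Lipschitz and $\E f(Y)\le0$. Let $Y'$ be an independent copy of $Y$. For $t\ge0$, Jensen's inequality and symmetry give
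\[
\E\zeta^t\le\E e^{t(f(Y)-f(Y'))}=\E\cosh\bigl(t(f(Y)-f(Y'))\bigr)\le e^{Ct^2h}.
\]
Take $t=c_0D_N$. Since $-\log\rho_n\asymp hD_N$, a sufficiently small constant $c_0>0$ ensures $\E(\rho_n\zeta_{n+1})^t\le1$ for all $n$. Define
\[
S_n=\prod_{i<n}\rho_i\zeta_{i+1},\qquad \tau=N\wedge\inf\{n:S_n>e^\eps\}.
\]
Then $S_n^t$ is a supermartingale starting at $1$, and
\begin{equation}\label{barrier}
\PP(S_\tau>e^\eps)\le e^{-\eps t},\qquad S_\tau\le(1+o(1))e^\eps .
\end{equation}

\emph{Step 3: switching at the barrier.} Let $\delta=e^{-\eps t/(2q)}$ and
\[
\Theta_n=(1-\delta)\prod_{i=n}^{N-1}\frac{\chi_{i+1}}{\rho_i}+\delta\prod_{i=n}^{N-1}\frac{g_{i+1}}{\E g_{i+1}},\qquad
Z=\zeta_1\cdots\zeta_\tau\,\Theta_\tau .
\]
Note that $\Theta_n$ is independent of $\F_n$ and that $\Theta_N=1$. By \eqref{mart}, $\E[\Theta_nx_N\mid\F_n]=x_n$, and $\zeta_1\cdots\zeta_nx_n$ is a martingale. Hence $\E[Zx_N]=x_0$.

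By \eqref{gmom}, uniformly in $n$,
\[
\prod_{i\ge n}\E g_{i+1}=\Lambda_ne^{o(D_N)},\qquad
\prod_{i\ge n}\E\Bigl(\frac{g_{i+1}}{\E g_{i+1}}\Bigr)^{-q}=e^{o(D_N)}.
\]
Since $\log(1/\delta)\asymp D_N$, it follows that
\begin{equation}\label{theta}
\Theta_n\le(1+o(1))/\Lambda_n,\qquad \E\Theta_n^{-q}\le e^{\eps t/2+o(D_N)}.
\end{equation}
We have $\zeta_1\cdots\zeta_n=S_n\Lambda_ne^{D_N}$. So \eqref{barrier} and \eqref{theta} give $Z\le e^{2\eps+D_N}$.

On $\{S_\tau\le e^\eps\}$ we have $\tau=N$ and $Z=\zeta_1\cdots\zeta_N$. On the complement, $\zeta_1\cdots\zeta_\tau\ge S_\tau>1$, so $Z\ge\Theta_\tau$. Thus
\[
\E Z^{-q}\le\E(\zeta_1\cdots\zeta_N)^{-q}+e^{-\eps t/2+o(D_N)} .
\]
The last term is $o(h^4)$. Together with \eqref{zetaprod}, this proves \eqref{Z}.

\emph{Step 4: duality.} For $0<y\le L_N$ and all real $x$,
\[
U(x)\le yx+\gamma(\alpha/y)^q .
\]
Let $0<s\le e^{-3\eps}\lambda_N$, and take $y=s\alpha\overline WZ/x_0$. Since $\overline W/M_N\to1$, the bound on $Z$ gives $y\le L_N$ for large $N$. Put $x=x_N$ and take expectations. By \eqref{Z}, $J_N(u)\le\overline W(\alpha s+\gamma s^{-q})$. It remains to minimize over $s$.
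\end{proof}

\begin{lemma}\label{lowfree}
If $\kappa_N\equiv\infty$ and $\lambda_N<1$, then $V_N\ge(1-o(1))M_N\Psi(\lambda_N)$.
\end{lemma}

\begin{proof}
Let $\bar x=x_0\lambda_N^{-1/\gamma}>x_0$ and $j=\lceil N^{1/4}\rceil$. For $n<j$, take $v_n=\eta(\bar x-x_n)/x_n$. Then
\[
\bar x-x_{n+1}=(\bar x-x_n)(1-\eta Y_{n+1}).
\]
By induction, $x_n$ is integrable and almost surely nonzero, so this strategy is admissible. We obtain
\[
x_j=\bar x-(\bar x-x_0)\Gamma,\qquad \Gamma=\prod_{n<j}(1-\eta Y_{n+1}).
\]
Recall that $\eta=1/\log N$. The Gaussian tail bound and \eqref{taylor} give, for large $N$,
\[
\E|1-\eta Y|=1-\eta\mu+2\eta\,\E(\xi-1/\eta+\mu)^+\le1,\qquad
\E|1-\eta Y|^{1/2}\le1-\eta^2/10 .
\]
So $\E|\Gamma|\le1$. Since $j\eta^2\to\infty$, we also have $\Gamma\to0$ in probability.

Now $\bar x(1-|\Gamma|)^+\le x_j^+\le\bar x(1+|\Gamma|)$ and $x_j^-\le(\bar x-x_0)|\Gamma|$. Hence
\[
\E(x_j^+)^\alpha\ge(1-o(1))\bar x^\alpha,\qquad \E x_j^+\le2\bar x,\qquad \E x_j^-\le\bar x-x_0 .
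\]
Moreover, $\sum_{n<j}d_n\to0$, so $L_N\Lambda_j\sim\alpha M_N\lambda_N/x_0$. Lemma \ref{continue} with $\tau=j$ yields
\[
V_N/M_N\ge\lambda_N^{-q}-\alpha\lambda_N\bigl(\lambda_N^{-1/\gamma}-1\bigr)-o(\lambda_N^{-q})=(1-o(1))\Psi(\lambda_N).\qedhere
\]
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem \ref{T1}]
We first show that $V_N\le W_N+O(h^4)$. In case (a), this follows from \eqref{l1}, the inequality $U(x)\le|x|^\alpha$, and the identity
\[
\E[|x_{n+1}|^\alpha\mid\F_n]=|x_n|^\alpha m(\alpha,v_n,\mu_n).
\]
In case (b), it follows from Lemma \ref{upfree}, with $\eps$ so small that $e^{-3\eps}\lambda_N\ge1$ for large $N$.

Since $\log^+L_N=o(N)$, the penalty term in \eqref{Jnonrandom} is $O(e^{-cN})$ for both $u^*$ and $\tilde u$. So $J_N(\tilde u)=W_N+O(e^{-cN})$, and therefore $V_N=J_N(\tilde u)+O(h^4)$. By \eqref{l2} and \eqref{l3},
\[
J_N(u^*)=W_N\prod_{n<N}\Bigl(1-\frac{\alpha\mu_n^6}{2\gamma^5}+O(h^4)\Bigr)+O(e^{-cN}).
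\]
Since $W_N=M_N+O(h)$, all the assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Lemma \ref{nonrandom} and \eqref{l3}, $J_N(u^*)=M_N+O(h)$. It suffices to prove \eqref{growth} along subsequences on which $\kappa_N\to\kappa\in[0,\infty]$. For $\kappa<\kappa_*$ it follows from Theorem \ref{T1}.

Let $\kappa>\kappa_*$. For each $p\in(\beta(\kappa),\alpha)$ we have $k(p)<\kappa$. By Lemma \ref{shape}(ii), Lemma \ref{lowcap} applies with $p_N=p$ and $k_N=k(p)$. If $\beta(\kappa)=0$, apply Lemma \ref{upcap} with $p_N\equiv0$. If $\beta(\kappa)>0$, apply it with any fixed $p_N=p\in(0,\beta(\kappa))$ and $k_N=k(p)-N^{-1/4}$. This is possible because $k(p)>\kappa$ and the left side of \eqref{upcond} is at most $1-cN^{-1/4}+O(\sqrt h)$. Letting $p\to\beta(\kappa)$ in these bounds gives
\[
D_N^{-1}\log(V_N/M_N)\to r(\kappa)>0 .
\]
Since $r$ is continuous, \eqref{growth} follows.

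Let $\kappa=\kappa_*$, and put $k_N=\max(\kappa_N,\kappa_*)$. Then $m(\beta(\kappa_N),k_N,0)=1$ for large $N$. For $p_N=\beta(\kappa_N)-K\sqrt h$, Lemma \ref{shape} bounds the left side of \eqref{upcond} by
\[
1-\tfrac12AK\sqrt h+2(1+q)k_N\mu_n .
\]
This is at most $1$ for a large constant $K$. Here $r_N=r(\kappa_N)+K\sqrt h/\gamma$ and $\sqrt hD_N\to0$. So Lemma \ref{upcap} gives the upper bound in \eqref{growth}. Where $\kappa_N\le\kappa_*$, the lower bound follows from $V_N\ge J_N(u^*)$. Where $\kappa_N>\kappa_*$, it follows from Lemmas \ref{shape}(ii) and \ref{lowcap} with $p_N=\beta(\kappa_N)$.

Thus \eqref{growth} holds. It shows that $\RR_N\to0$ if and only if $r(\kappa_N)D_N\to0$. By \eqref{rlinear} and \eqref{DNas}, this is equivalent to \eqref{iff}.

Finally, let $\kappa_N\equiv\kappa_*$. Take $k_N=\kappa_*$ and $p_N=\alpha-s\sqrt h$, with a constant $s>0$. Then $r_N=s\sqrt h/\gamma$, $r_N\mu_n=O(h)$, and
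\[
m(p_N,\kappa_*,\mu_n)=1+\sqrt h\,(B\theta_n-As)+O(h).
\]
Lemma \ref{upcap} applies if $s>B\overline\theta/A$, and Lemma \ref{lowcap} applies if $s<B\underline\theta/A$. Their additive errors are negligible compared with $\sqrt hD_N\asymp(\log N)^{-1/2}$. Hence
\[
\frac{B\underline\theta}{\gamma A}-o(1)\le\frac{\log(V_N/M_N)}{\sqrt h\,D_N}\le\frac{B\overline\theta}{\gamma A}+o(1),
\]
and $\RR_N\asymp(\log N)^{-1/2}$. If $\theta_n\equiv\theta$, we may take $\underline\theta=\overline\theta=\theta$. Then $\sqrt hD_N\sim\theta T/\sqrt{\log N}$, which gives \eqref{atcrit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Suppose that $L_N\Pi_N\to0$. Then $J_N(u^*)=M_N+o(1)$, by Lemma \ref{nonrandom} and \eqref{l3}. Since $\Psi(e^{-3\eps}\lambda)\le e^{3q\eps}\Psi(\lambda)$, Lemma \ref{upfree} gives $V_N\le(1+o(1))M_N\Psi(\lambda_N)$. The reverse bound follows from Lemma \ref{lowfree} where $\lambda_N<1$, and from $V_N\ge J_N(u^*)$ where $\lambda_N\ge1$. So $V_N\sim M_N\Psi(\lambda_N)$. In particular, $\RR_N\to0$ if and only if $\Psi(\lambda_N)\to1$, that is, $\liminf\lambda_N\ge1$.

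It remains to show that $\RR_N\to0$ implies $L_N\Pi_N\to0$. Fix $s\in[1/2,1)$. By Lemma \ref{nonrandom}, the expected debt is of order $\Pi_N$ under $u^*$ and is $o(\Pi_N)$ under $su^*$. By \eqref{Jnonrandom} and \eqref{l3}, for large $N$,
\[
\RR_N\ge J_N(su^*)-J_N(u^*)\ge cL_N\Pi_N-C(1-s)^2-o(1),
\]
with $c,C$ independent of $s$. Let $N\to\infty$ and then $s\to1$.
\end{proof}

\section*{A numerical example}
Take the parameters used in \cite{RD}: $\alpha=1/2$, $x_0=T=1$, $a_n=0.07$ and $b_n=0.2$. Then $u_n^*=3.5$, $M_N\approx1.063$ and $\kappa_*\approx0.97$. The leading term of the loss in \eqref{exact} is about $0.0156\,h^2$. For $N=250$, the cap $\kappa_*$ corresponds to $|u_n|\le77$ approximately. With no cap, the two thresholds for $\log L_N$ in Theorem \ref{T3} are asymptotic to $0.35\sqrt{N/\log N}$ and $50N/49$. These figures evaluate the asymptotic formulas; they are not error bounds for a given $N$.

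\section*{Conclusions}
In the Gaussian model with a fixed linear penalty, Merton's strategy loses only order $h^2$ against all adapted strategies, provided that the cap on one-period volatility stays below $\kappa_*$ by a fixed margin. The level $\kappa_*$ is sharp: for any larger fixed cap, early gambling followed by debt reduction makes the value diverge. With no cap, asymptotic optimality holds exactly for the penalties described in Theorem \ref{T3}. We have not given a full criterion when a finite supercritical cap and the penalty vary together, and our thresholds rely on the Gaussian law of the returns.

\end{document}
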